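\documentclass[11pt]{article}
\usepackage[english]{babel}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{\bfseries Quasi-synchronization of Unbounded Hegselmann-Krause Dynamics under Local Zero-mean Noise: Universality in the Plane and Control in Higher Dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
With small i.i.d.\ noise, the recurrence of random walks decides whether the Hegselmann-Krause (HK) dynamics in $\R^d$ quasi-synchronize almost surely from every initial state. This paper lets the law of the noise depend on the agent, the time and the agent's local average opinion. The noises are conditionally independent and centered, with amplitude at most half the confidence threshold. Their densities are uniformly bounded above, and uniformly bounded below near zero. In this class an opinion can be transient in the plane and recurrent in any dimension. We prove that for $d\leq 2$ every such noise nevertheless synchronizes the system almost surely. The reason is that any two independent planar Markov chains with steps of this kind come close to each other infinitely often. For $d\geq3$, two distant groups may never synchronize if the law is independent of the opinion or periodic in time. However, for every dimension and population size we construct a noise in the class which synchronizes the system from every initial state. For any prescribed $\beta>0$, the tail of its quasi-synchronization time is $O(t^{-1/2+\beta})$, and the exponent $1/2$ is optimal.
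\end{abstract}

\section{Introduction}\label{Sec:intro}

In the Hegselmann-Krause (HK) model \cite{HK}, each agent repeatedly adopts the mean of the opinions lying within a confidence threshold of its own. Without noise, the population often freezes into several clusters. Simulations showed that noise makes the clusters wander and merge \cite{Pineda}. Su, Chen and Hong \cite{Su2017} proved that small noise brings all agents on an interval into one cluster, a state called quasi-synchronization, and the result was extended to the whole line in \cite{Su2019}.

Su, Jiang, Yu and Chen \cite{Su2025} took up the question in $d$ dimensions. For i.i.d.\ zero-mean noise they obtained almost sure quasi-synchronization in a cube of any dimension, and in $\R^d$ for $d\leq2$. For $d\geq3$ and symmetric noise they found that it can fail. They concluded that boundedness of the space is critical for noise-induced order, and proposed noise-based control in high dimensions as a direction for research. Their argument in $\R^d$ uses the fact that the gap between two clusters is a random walk, which is recurrent exactly when $d\leq2$.

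This argument needs the noise to have the same law at all opinions and times. Many opinion models let the fluctuations depend on the opinion \cite{Toscani}, and a controller would vary them on purpose. Recurrence is very sensitive to such changes. A zero-drift walk with bounded, uniformly nondegenerate, position-dependent steps can be transient in the plane, and it can be recurrent in every dimension \cite{GMMW,PPS}. Two questions follow. Is the critical dimension two a property of the HK mechanism, or only of i.i.d.\ noise? Can unbiased noise, using only what each agent knows, do the work of a boundary in high dimensions?

We answer both questions for \emph{local noise}. This is conditionally independent zero-mean noise, of amplitude at most half the threshold, whose density satisfies uniform upper and lower bounds. Apart from that, its law may depend in any measurable way on the agent, the time and the agent's local average (Definition \ref{Def:noise}). The density bounds are not assumed in \cite{Su2025}, so singular i.i.d.\ laws lie outside our class. The results are as follows.
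\begin{enumerate}
\item For $d\leq 2$, every local noise synchronizes the system almost surely, even if it drives each cluster to infinity (Theorem \ref{Thm:low}).
\item For $d\geq3$, a local noise that is independent of the opinion, or periodic in time, cannot synchronize the system almost surely from every initial state. This holds even if it makes each cluster recurrent (Theorem \ref{Thm:fail}).
\item For every dimension and population size, there is an explicit local noise, depending on both opinion and time, that does synchronize the system from every initial state. Its tail exponent can be made arbitrarily close to the optimal value $1/2$ (Theorem \ref{Thm:control}).
\end{enumerate}

The first result rests on a theorem about Markov chains. Any two independent planar chains with steps of the above kind come within unit distance infinitely often (Theorem \ref{Thm:meet}). The two chains may have different laws, and both laws may change with time. Krishnapur and Peres \cite{KP} showed that meeting and recurrence are different properties for walks on graphs. Infinitely many meetings have since been proved for various reversible walks \cite{BPS,HP}, for stationary dynamic conductances on $\mathbb{Z}^2$ \cite{HH}, and for the transient planar walk conditioned to avoid the origin \cite{PRU}. Our chains need not be reversible or stationary, and need not satisfy a local limit theorem. We use an energy estimate for the probability of not meeting, together with Krylov's bounds on occupation times.

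The third result uses weak noise near a target and strong noise away from it. This idea comes from work on steering one martingale to a target at a prescribed time \cite{GPZ,AZ}. We repeat it along a Cantor set of times, so that all coordinates of all agents are near the target together. In contrast with the oriented noise in \cite{Su2016}, our noise has no drift. It is also never switched off.

Section \ref{Sec:model} gives the model and a lemma on merging clusters. Section \ref{Sec:results} states and proves the results, and Section \ref{Sec:conclusions} discusses what remains open.

\section{Model and preliminaries}\label{Sec:model}

Let $\V=\{1,\ldots,n\}$, $n\geq2$, and let $x_i(t)\in\R^d$ be the opinion of agent $i$ at time $t=0,1,\ldots$. The initial state is deterministic. We write $\|\cdot\|$ for the Euclidean norm, $B_z(r)$ for the closed ball with center $z$ and radius $r$, and $B(r)=B_0(r)$. For a set, $|\cdot|$ is its cardinality or Lebesgue measure. Given a threshold $\epsilon>0$, put
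\[
\mathcal{N}_i(t)=\{j\in\V:\|x_j(t)-x_i(t)\|\leq\epsilon\},\qquad
y_i(t)=\frac{1}{|\mathcal{N}_i(t)|}\sum_{j\in\mathcal{N}_i(t)}x_j(t).
\]
The unbounded noisy HK model is
\begin{equation}\label{Model}
x_i(t+1)=y_i(t)+\xi_i(t+1),\qquad i\in\V,\ t\geq0.
\end{equation}
Let $\F_t$ be the $\sigma$-algebra generated by the noises up to time $t$.

\begin{defn}\label{Def:noise}
The noise is \emph{local} if, given $\F_t$, the variables $\xi_i(t+1)$, $i\in\V$, are independent with densities $p_i(t,y_i(t),\cdot)$. Here the $p_i$ are Borel functions such that, for some $\kappa>0$ and $\delta\leq\epsilon/2$ and for all $i,t,y$,
\begin{equation}\label{Cond}
\int z\,p_i(t,y,z)\,dz=0,\qquad
\kappa\one_{B(\kappa)}\leq p_i(t,y,\cdot)\leq\kappa^{-1}\one_{B(\delta)}.
\end{equation}
\end{defn}

An example is $\xi_i(t+1)=\Sigma_i(t,y_i(t))\zeta_i(t+1)$, where the $\zeta_i(t)$ are independent and uniform on $B(1)$, and the matrices $\Sigma_i$ have norm at most $\epsilon/2$ and uniformly bounded inverses.

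Following \cite{Su2017,Su2025}, define the \emph{quasi-synchronization time}
\[
T=\inf\{t\geq0:d_\V(t)\leq\epsilon\},\qquad d_\V(t)=\max_{i,j\in\V}\|x_i(t)-x_j(t)\|.
\]
If $d_\V(t)\leq\epsilon$, then all the $y_i(t)$ coincide and $d_\V(t+1)\leq2\delta\leq\epsilon$. So $d_\V(t)\leq\epsilon$ for all $t\geq T$. A \emph{two-camp state with gap $R$} is an initial state in which the opinions take exactly two values, at distance $R>2\epsilon$.

In all lemmas and proofs we rescale space so that $\epsilon=2$, and hence $\kappa\leq\delta\leq1$. The letters $c,C$ denote positive constants that may change from line to line.

A Markov chain $X_t$ in $\R^d$ is \emph{admissible} if $X_{t+1}-X_t$ has a conditional density $p(t,X_t,\cdot)$ satisfying (\ref{Cond}) with $\delta=1$. Chains start at deterministic points. Constants in statements about them depend only on $d$, $\kappa$ and the parameters named. Convolving the lower bound in (\ref{Cond}) gives the following fact.
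\begin{enumerate}
\item[(M)] For every $L$ and every $k>1+L/\kappa$, the $k$-step increment of an admissible chain has conditional density at least $c(k,L)>0$ on $B(L)$.
\end{enumerate}

A \emph{cluster} at time $t$ is a maximal set of agents with the same value $y_i(t)$, and this value is its position. Let $N(t)$ be the number of clusters and $S=\inf\{t:N(t)=1\}$. Then $N(t)=1$ for all $t\geq S$, and
\begin{equation}\label{Eq:ST}
S\leq T\leq S+1,\qquad \|y_i(t+1)-y_i(t)\|\leq3.
\end{equation}
Call $t$ an \emph{$L$-contact time} if two different clusters are within distance $L$ at time $t$. A \emph{contact time} is a $4$-contact time.

If $t$ is not a contact time, then $\mathcal{N}_i(t+1)$ is exactly the cluster $I$ containing $i$ at time $t$. The clusters are then unchanged at time $t+1$, and
\begin{equation}\label{Eq:cluster}
y_i(t+1)=y_i(t)+\frac1{|I|}\sum_{j\in I}\xi_j(t+1).
\end{equation}
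For a fixed set $I$, this recursion defines an admissible chain, with a smaller $\kappa$ depending also on $n$ and $d$. Indeed, the density of the average is bounded, and it dominates a multiple of the density of an average of uniform variables on $B(\kappa)$. Thus, up to the next contact time, the clusters follow independent admissible chains. We call them \emph{cluster chains}.

A contact may split clusters as well as merge them. The next lemma controls this by prescribing the noise for a bounded number of steps, as in \cite{Su2017}.

\begin{lem}\label{Lem:merge}
For each $L\geq4$ there are $k$, $c>0$ and $C_L$, depending only on $n,d,\kappa,L$, such that the following hold for every local noise.

(a) If $t$ is an $L$-contact time, then $\PP\{N(t+k)<N(t)\mid\F_t\}\geq c$.

(b) For every $t$, the expected number of $L$-contact times in $[t,\infty)$, given $\F_t$, is at most $C_L$.
\end{lem}

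\begin{proof}
Fix $\omega\in(0,\kappa/4]$ so small that $n$ shells $\{z:2-2\omega\leq\|z\|\leq2+2\omega\}$ have total volume less than $|B(\kappa/2)|$. Suppose each agent is given a target within $\kappa/2$ of its value $y_i$. With conditional probability at least $(\kappa|B(\omega)|)^n$, every new opinion lands within $\omega$ of its target. We use two kinds of targets.

To \emph{preserve} a family of clusters, choose one target for each cluster in turn, so that no two targets have distance in $[2-2\omega,2+2\omega]$. Agents of one cluster then have the same neighbors within the family. If they have no neighbors outside the family, they stay in a common cluster.

To \emph{contract} towards a point $z$, give agent $i$ the point of $B_{y_i}(\kappa/2)$ nearest to $z$. Consider a set of agents whose values $y_i$ lie in $B_z(r)$. Their new opinions lie in $B_z(\max\{r-\kappa/4,\kappa/4\})$. So do their new averages, if they have no neighbors outside the set.

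(a) Let $z$ be the position of one of two clusters within distance $L$. Put $R_0=L$, $k_m=\lceil4R_m/\kappa\rceil$ and $R_{m+1}=R_m+6k_m$. For some $m<n$, there is no cluster in $B_z(R_{m+1})\setminus B_z(R_m)$. Since $\|x_i(t+s)-y_i(t)\|\leq3s-2$, the agents inside this annulus do not interact with those outside it during the next $k_m$ steps. During these steps, contract the inner agents towards $z$ and preserve the outer clusters. The inner agents, which formed at least two clusters, end in one cluster. Then preserve all clusters until time $t+k$, where $k=k_n$.

(b) Let $\tau_1$ be the first $L$-contact time from $t$ on, and $\tau_{m+1}$ the first one from $\tau_m+k$ on. Say that trial $m$ fails if $\tau_m<\infty$ and $N(\tau_m+k)\geq N(\tau_m)$. Given the earlier trials, this has probability at most $1-c$. The number $N$ is constant between trials. So if $n$ consecutive trials do not fail, the last of them has $\tau_m=\infty$. Hence $\PP\{\tau_{ln}<\infty\mid\F_t\}\leq(1-c^n)^l$. Each trial accounts for at most $k$ of the $L$-contact times.
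\end{proof}

\section{Main Results}\label{Sec:results}

\subsection{Case of dimensions one and two}

\begin{thm}\label{Thm:low}
Let $d\in\{1,2\}$. For every local noise and every initial state, the system (\ref{Model}) satisfies $\PP\{T<\infty\}=1$. More precisely,
\[
\PP\{T>t\}\leq C(\log t)^{-c},\qquad t\geq2,
\]
where $c>0$ depends only on $n,\epsilon,\kappa$, and $C$ depends also on $d_\V(0)$.
\end{thm}

\begin{rem}\label{Rem:ellipse}
Let $d\geq2$, and let the noise be uniform on a solid ellipsoid with semi-axis $a$ in the direction of $y_i(t)$ and semi-axes $b$ in the orthogonal directions. By \cite[Theorem 2.3]{GMMW}, every cluster chain is transient if $a^2<(d-1)b^2$ and recurrent if $a^2>(d-1)b^2$. For $d=2$ and $a<b$, the system therefore synchronizes although every cluster chain tends to infinity.
\end{rem}

The main step is the following theorem.

\begin{thm}\label{Thm:meet}
There are $\chi>0$ and an integer $A$, depending only on $\kappa$, such that any two independent admissible chains $X,Y$ in $\R^2$ satisfy
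\[
\PP\big\{\|X_t-Y_t\|\leq1\text{ for some }t\leq(2+\|X_0-Y_0\|)^A\big\}\geq\chi.
\]
In particular, a.s.\ $\|X_t-Y_t\|\leq1$ for infinitely many $t$.
\end{thm}

Independence is essential here. The difference $X-Y$ is a uniformly nondegenerate martingale, but such martingales can be transient, as Remark \ref{Rem:ellipse} shows.

We first develop some tools, valid for all $d\geq2$. They rely on two estimates of Krylov, quoted here with zero drift. For (i) see \cite[Section 3]{Kr1} or \cite[Theorem 3.5]{Kr2}. For (ii) see \cite[Corollary 3.3]{Kr3}.

\begin{lem}[Krylov]\label{Lem:krylov}
Let $Z_s=\int_0^s\sqrt{2a_r}\,d\mathsf{B}_r$, where $\mathsf{B}$ is a Brownian motion in $\R^d$ and $a_r$ is a progressively measurable symmetric matrix with eigenvalues in $[\lambda,\lambda^{-1}]$, $\lambda>0$.

(i) If $\Gamma\subset(1,2)\times B(1)$ is Borel and $|\Gamma|\geq q>0$, then $\E\int_1^2\one_\Gamma(s,Z_s)\,ds\geq c(d,\lambda,q)>0$.

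(ii) For Borel $f\geq0$, we have $\E\int_0^1f(Z_s)\,ds\leq C(d,\lambda)\|f\|_{L^d(\R^d)}$.
\end{lem}

To apply these estimates to a chain, we match its smoothed laws with those of a diffusion, in the spirit of \cite{Gyongy}. Let $\phi$ be the probability density proportional to $\exp(-\sqrt{1+\|z\|^2})$. For an admissible chain $X$ put
\[
\rho_t(z)=\E\,\phi(z-X_t),\qquad t=0,1,\ldots,
\]
and interpolate linearly between integer times. Since $\log\phi$ is $1$-Lipschitz, for integer $t$ and $s\in[t,t+1]$ we have
\begin{equation}\label{Eq:compare}
e^{-1}\rho_t\leq\rho_s\leq e\rho_t,\qquad \rho_s(z')\leq e^{\|z-z'\|}\rho_s(z).
\end{equation}

\begin{lem}\label{Lem:smooth}
There is a diffusion $dZ_s=\sqrt{2a(s,Z_s)}\,d\mathsf{B}_s$ such that $Z_s$ has density $\rho_s$ for all $s\geq0$. The eigenvalues of $a$ lie in $[\lambda,\lambda^{-1}]$, where $\lambda=\lambda(d,\kappa)\in(0,1)$.
\end{lem}

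\begin{proof}
Let $\zeta=X_{t+1}-X_t$. It is conditionally centered, so Taylor's formula gives $\rho_{t+1}-\rho_t=\sum_{k,l}\partial_k\partial_lA_t^{kl}$, where
\[
A_t(z)=\E\int_0^1(1-r)\,\zeta\zeta^\top\phi(z-X_t-r\zeta)\,dr.
\]
The factor $\phi(z-X_t-r\zeta)$ is within a factor $e$ of $\phi(z-X_t)$. The conditional covariance of $\zeta$ has eigenvalues in $[c,1]$. By (\ref{Eq:compare}), the matrix $a(s,z)=A_{\lfloor s\rfloor}(z)/\rho_s(z)$ has the stated bounds, and
\[
\partial_s\rho_s=\sum_{k,l}\partial_k\partial_l(a^{kl}\rho_s)
\]
at noninteger times.

Each derivative of $\phi$ is bounded by a multiple of $\phi$. Hence $a$ has bounded spatial derivatives of every order, and it is smooth in time between integers. Let $Z$ solve the stochastic equation with initial density $\rho_0$. For $f\in C_c^\infty$, the function $v(s,z)=\E[f(Z_{s'})\mid Z_s=z]$ solves the backward equation and has bounded spatial derivatives. Integration by parts shows that $\int v(s,\cdot)\rho_s$ is constant on $[0,s']$. Thus $\E f(Z_{s'})=\int f\rho_{s'}$.
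\end{proof}

The next lemma says that an admissible chain has density of the diffusive order at most points of space-time.

\begin{lem}\label{Lem:spread}
Let $f_t$ be the density of $X_t$. For every $q>0$ and $K\geq1$ there are $c>0$ and $h_1$ such that, for all integers $h\geq h_1$,
\[
\sum_{t=1}^h\big|\{z\in B_{X_0}(K\sqrt h):f_t(z)<ch^{-d/2}\}\big|\leq qh^{1+d/2}.
\]
\end{lem}

\begin{proof}
Take $X_0=0$. Let $\Gamma\subset(0,h)\times B(K\sqrt h)$ have measure at least $\frac q3h^{1+d/2}$. For some $m$ bounded in terms of $q,K,d$, the part of $\Gamma$ with times in $(2^{-m}h,2^{1-m}h)$ has measure at least $ch^{1+d/2}$. For large $h$, the diffusion of Lemma \ref{Lem:smooth} has $\|Z_0\|\leq\sqrt h$ with probability at least $1/2$. Condition on such a $Z_0$, and rescale time by $2^{-m}h$ and space by $(K+1)\sqrt h$ around $Z_0$. This changes $a$ by a factor bounded above and below. Lemma \ref{Lem:krylov}(i) gives $\int_\Gamma\rho\geq c_1h$.

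It follows that the subset of the cylinder where $\rho<c_1|B(K)|^{-1}h^{-d/2}$ has measure less than $\frac q3h^{1+d/2}$. Now consider pairs $(t,z)$ with integer $0\leq t<h$ and $z\in B(K\sqrt h)$, with counting measure in $t$. By (\ref{Eq:compare}) there is $c_2>0$ such that $\rho_t(z)\geq2c_2h^{-d/2}$ outside a set of measure $\frac q3h^{1+d/2}$.

Choose $L$ with $\int_{\|z\|>L}\phi\leq qc_2/3$. By Markov's inequality in $z$,
\[
\E[\phi(z-X_t);\|z-X_t\|>L]\leq c_2h^{-d/2}
\]
outside another set of measure $\frac q3h^{1+d/2}$. At the remaining pairs we have $\PP\{\|X_t-z\|\leq L\}\geq ch^{-d/2}$. By (M), this gives $f_{t+k}(z)\geq ch^{-d/2}$ for a fixed $k$. The first $k$ times contribute at most $k|B(K\sqrt h)|$, which is below $\frac q3h^{1+d/2}$ for large $h$.
\end{proof}

Write $Q(s,z,h)=\{s+1,\ldots,s+h\}\times B_z(\sqrt h)$. The \emph{overlap} of two measures is the total mass of their minimum.

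\begin{cor}\label{Cor:couple}
There are $c_0\in(0,1)$ and an integer $h_0\geq1$ such that the following hold for every admissible chain and all integers $h\geq h_0$.

(a) If $\|z-z'\|\leq\sqrt h$, the laws of $X_{s+h}$ given $X_s=z$ and given $X_s=z'$ have overlap at least $c_0$.

(b) Let $\Gamma$ fill at least half of $Q(s,z,h)$. If $s-2h\leq s'\leq s$ and $\|z'-z\|\leq3\sqrt h$, then given $X_{s'}=z'$, the process $(t,X_t)$ hits $\Gamma$ with probability at least $c_0$.
\end{cor}

\begin{proof}
(a) Apply Lemma \ref{Lem:spread} from both points, with $K=2$ and $q=|B(1)|/4$. At some time in $(s,s+h]$, both densities are at least $ch^{-d/2}$ on a common half of $B_z(\sqrt h)$. Further steps of the same kernels cannot reduce the overlap.

(b) Apply Lemma \ref{Lem:spread} with horizon $3h$, with $K=4$, and with $q$ so small that the exceptional set has at most a quarter of the measure of $Q(s,z,h)$. The expected number of visits to $\Gamma$ is then at least $ch$, and there are at most $h$ visits.
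\end{proof}

\begin{proof}[Proof of Theorem \ref{Thm:meet}]
Put $D=2+\|X_0-Y_0\|$ and $W_t=(X_t,Y_t)$. Define
\[
u_t(w)=\PP\{\|X_s-Y_s\|>1\text{ for all }s\in[t,D^A]\mid W_t=w\},\qquad U_t=u_t(W_t),
\]
with $u_t=1$ for $t>D^A$. Then $U$ is a submartingale with values in $[0,1]$. Therefore
\[
g_s(w)=\E[U_{s+1}^2\mid W_s=w]-u_s(w)^2
\]
is nonnegative, and $\sum_s\E g_s(W_s)\leq1$. Suppose that $U_0>1-\chi$, so that
\begin{equation}\label{Eq:contrary}
\E(1-U_t)<\chi\qquad\text{for all }t.
\end{equation}
We will obtain a contradiction by choosing first $\chi$ and then $A$.

\emph{Step 1: an energy bound.} Let $\gamma=\sqrt{c_0}/16$ and $\ell(x,y)=\sqrt{h_0}/\gamma+\|x-y\|$. Set
\[
\mathcal{E}_t(w)=\E\Big[\sum_{s\geq t}\frac{g_s(W_s)}{\ell(W_s)^2}\,\one\{s-t<\ell(W_s)^2\}\ \Big|\ W_t=w\Big].
\]
For fixed $s$, the indicator is nonzero for at most $2\ell(W_s)^2$ values of $t\leq s$. Hence
\begin{equation}\label{Eq:energy}
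\sum_{t\geq0}\E\,\mathcal{E}_t(W_t)\leq2.
\end{equation}

\emph{Step 2: the energy controls the oscillation of $u_t$.} Let $w=(x,y)$ and $w'=(x,y')$, with $\|y-y'\|\leq\gamma\ell(w)$. We claim that
\begin{equation}\label{Eq:osc}
|u_t(w)-u_t(w')|^2\leq C\ell(w)^2\big(\mathcal{E}_t(w)+\mathcal{E}_t(w')\big).
\end{equation}
Write $l=\ell(w)$ and $h=\lceil\gamma^2l^2\rceil$, so that $h_0\leq h\leq2\gamma^2l^2$. Start $W$ at time $t$ from $w$ or from $w'$. Let $\sigma$ be the smaller of $t+h$ and the first time $s\geq t$ with $|\ell(W_s)-l|\geq l/2$. From either start, $\sigma<t+h$ requires $X-Y$ to move by at least $l/4$. By Doob's inequality, this has probability at most $32h/l^2\leq c_0/4$.

By independence and Corollary \ref{Cor:couple}(a), the two laws of $W_{t+h}$ have overlap at least $c_0$. After restriction to $\{\sigma=t+h\}$, they still have a common part of mass at least $c_0/2$. Integrate the inequality
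\[
|u_t(w)-u_t(w')|^2\leq2|u_{t+h}(\cdot)-u_t(w)|^2+2|u_{t+h}(\cdot)-u_t(w')|^2
\]
against this common part. We get
\[
\frac{c_0}{4}|u_t(w)-u_t(w')|^2\leq\E_w(U_\sigma-U_t)^2+\E_{w'}(U_\sigma-U_t)^2.
\]
Since $U$ is a nonnegative submartingale,
\[
\E_w(U_\sigma-U_t)^2\leq\E_w(U_\sigma^2-U_t^2)=\E_w\sum_{t\leq s<\sigma}g_s(W_s).
\]
For $t\leq s<\sigma$ we have $l/2<\ell(W_s)<3l/2$ and $s-t<l^2/4$. So the right side is at most $\frac94l^2\mathcal{E}_t(w)$. The same argument applies to $w'$, which proves (\ref{Eq:osc}).

\emph{Step 3: a random path to the diagonal.} Put $\alpha=\gamma/6$, and let $q>0$ be a small constant, fixed below in terms of $\alpha$. Apply Lemma \ref{Lem:spread} to both chains with $K=4$ and with $q/8$ in place of $q$. Call the resulting constants $c_1$ and $h_1$. Let $h$ be a power of two with
\begin{equation}\label{Eq:range}
\max\{h_1,D^2\}\leq h\leq D^A.
\end{equation}
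Let $\Lambda=B_{X_0}(3\sqrt h)$, and let $G_t$ be the subset of $\Lambda$ on which the densities of $X_t$ and $Y_t$ are both at least $c_1/h$. Then $\sum_{t=1}^h|\Lambda\setminus G_t|\leq qh^2/4$. So at least $h/4$ times $t\in(h/2,h]$ satisfy $|\Lambda\setminus G_t|\leq qh$. Fix one of these times.

Let $r_j=\frac12(1+\alpha)^j$, and let $J$ be the largest index with $r_J\leq\sqrt h$. Then $r_J\geq\sqrt h/2$ and $J\leq C\log h$. Fix a unit vector $\mathbf e$. For $z\in B_{X_0}(\sqrt h)$ and $0\leq j\leq J$, put
\[
O_j(z)=B_{z+r_j\mathbf e}(\alpha r_j)\subset B_z(2r_j)\subset\Lambda.
\]
Let $F$ be the set of $z\in G_t\cap B_{X_0}(\sqrt h)$ such that $G_t$ fills at least half of every $O_j(z)$. If $G_t$ fills less than half of some $O_j(z)$, the Hardy-Littlewood maximal function of $\one_{\Lambda\setminus G_t}$ at $z$ exceeds $\alpha^2/8$. The weak maximal inequality gives
\[
|F|\geq\pi h-qh-C\alpha^{-2}qh
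\]
with an absolute constant $C$. We fix $q$ so that $|F|\geq h$.

Choose $z$ uniformly in $F$. Then choose each $z_j$ uniformly in $O_j(z)\cap G_t$, and put $w_j=(z,z_j)$. The density of $w_j$ is at most $2/(\pi\alpha^2r_j^2h)$. It is carried by the pairs in $G_t\times G_t$ whose distance lies in $I_j=[(1-\alpha)r_j,(1+\alpha)r_j]$. By independence, the density of $W_t$ is at least $c_1^2/h^2$ on $G_t\times G_t$. So for every Borel $f\geq0$,
\begin{equation}\label{Eq:dominate}
\E f(w_j)\leq\frac{C_1h}{r_j^2}\,\E\big[f(W_t);\ \|X_t-Y_t\|\in I_j\big],\qquad C_1=\frac{2}{\pi\alpha^2c_1^2}.
\end{equation}

\emph{Step 4: conclusion.} Take $\chi=1/(8C_1)$. By (\ref{Eq:contrary}) and (\ref{Eq:dominate}), $\E u_t(w_J)\geq1/2$. On the other hand, $u_t(w_0)=0$ because $\|z-z_0\|\leq1$. We have $r_j/2\leq\ell(w_j)\leq Cr_j$ and
\[
\|z_j-z_{j-1}\|\leq3\alpha r_j\leq\gamma\ell(w_j),
\]
so (\ref{Eq:osc}) applies to consecutive points of the path. The Cauchy-Schwarz inequality gives
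\[
\frac14\leq\E\,u_t(w_J)^2\leq J\sum_{j=1}^J\E|u_t(w_j)-u_t(w_{j-1})|^2\leq CJ\sum_{j=0}^Jr_j^2\,\E\,\mathcal{E}_t(w_j).
\]
No number lies in more than three of the intervals $I_j$. By (\ref{Eq:dominate}), the right side is therefore at most $CJh\,\E\,\mathcal{E}_t(W_t)$. Summing over the times found in Step 3, we obtain
\[
\sum_{h/2<t\leq h}\E\,\mathcal{E}_t(W_t)\geq\frac{c}{\log h}.
\]
Now sum over the powers of two in (\ref{Eq:range}). Since $D\geq2$, the total is at least $c\log A-C$, with constants depending only on $\kappa$. For large $A$ this contradicts (\ref{Eq:energy}).

The last assertion follows by restarting the chains at a sufficiently sparse deterministic sequence of times, since $\|X_t-Y_t\|\leq\|X_0-Y_0\|+2t$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{Thm:low}]
Let $\tau$ be a finite stopping time with $N(\tau)\geq2$. By (\ref{Eq:ST}), any two clusters are then within distance $d_\V(0)+6\tau$. Apply Theorem \ref{Thm:meet} to two cluster chains. For $d=1$, first append to each of them an independent walk with uniform steps on $[-1,1]$, and halve all lengths. With conditional probability at least $\chi$, a contact occurs within $(2+d_\V(0)+6\tau)^A$ steps. The number $N$ is constant up to the first contact.

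By Lemma \ref{Lem:merge}(a), there are $c>0$ and an integer $t_0\geq2$ with the following property. If $\tau\geq t_0$, then with conditional probability at least $c$, the number of clusters falls below $N(\tau)$ at some time in $(\tau,\tau^{A+1}]$. Only $t_0$ depends on $d_\V(0)$. Applying this at most $n-1$ times, with $A'=(A+1)^n$, we get
\[
\PP\{S\leq t^{A'}\mid\F_t\}\geq c^n,\qquad t\geq t_0.
\]
Hence $\PP\{S>t_0^{(A')^m}\}\leq(1-c^n)^m$ for all $m$. The theorem follows from (\ref{Eq:ST}).
\end{proof}

\subsection{Case of higher dimensions: noise that fails to synchronize}

\begin{thm}\label{Thm:fail}
Let $d\geq3$. Consider a local noise such that either

(i) the densities $p_i(t,y,\cdot)$ do not depend on $y$, or

(ii) they are periodic in $t$ with a common period, for instance independent of $t$.

\noindent Then every two-camp state with gap $R$ satisfies
\[
\PP\{T<\infty\}\leq CR^{-c}.
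\]
The constants $c,C>0$ depend only on $n,d,\epsilon,\kappa$ and, in case (ii), the period.
\end{thm}

Case (ii) includes the recurrent examples of Remark \ref{Rem:ellipse}. To prove it, we bound the occupation density of a chain and then pass to a single time by a Harnack inequality. The proof of the inequality follows Krylov and Safonov \cite{KS}; a lattice version is in \cite{Lawler}. We give the details for our class of chains.

\begin{lem}\label{Lem:harnack}
There are $t_0$ and $C$ such that the following holds for every admissible chain and every $t\geq t_0$. Let $u\geq0$ be a bounded Borel function on $\{0,\ldots,2t\}\times\R^d$ with
\[
u(s,z)=\E[u(s+1,X_{s+1})\mid X_s=z],\qquad s<2t.
\]
Then $u(t,x)\leq Cu(0,x)$ for all $x$.
\end{lem}

\begin{proof}
By translation and homogeneity, it suffices to bound $u(t,0)$ when $u(0,0)\leq1$. Let $b=\log_2(1/c_0)$.

\emph{Step 1.} Suppose that $u\geq M$ on half of $Q(s,z,h)$, where $h\geq h_0$, $s\geq t/2$, $s+h\leq2t$ and $\|z\|\leq\sqrt t$. We show that
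\begin{equation}\label{Eq:weak}
M\leq C_1(t/h)^b.
\end{equation}
If $s\geq2h$, then Corollary \ref{Cor:couple}(b) and optional stopping give $u\geq c_0M$ on $Q(s-2h,z,2h)$. Repeat the replacement $(s,h)\to(s-2h,2h)$ as long as possible. It preserves $s+2h$, which lies in $[t/2,4t]$. So it ends after $m$ steps at a pair $(s',h')$ with $0\leq s'<2h'$ and $t/8<h'=2^mh\leq2t$. Then $\|z\|\leq3\sqrt{h'}$, and one more application gives $u(0,0)\geq c_0^{m+1}M$. This proves (\ref{Eq:weak}).

\emph{Step 2.} Let $\Pi$ be the set of $(s,z)$ with $t\leq s\leq3t/2$ and $\|z\|\leq\sqrt t$. For $(s,z)\in\Pi$, the upper bound in (\ref{Cond}) gives
\[
u(s,z)\leq\kappa^{-1}\int_{B_z(1)}u(s+1,z')\,dz'.
\]
By (M), for a fixed large $k$ we have $u\geq c\,u(s,z)$ on $Q(s-k-h_0,z,h_0)$. If $t_0\geq2(k+h_0)$, then (\ref{Eq:weak}) applies. Thus $u\leq C_2t^b$ on $\Pi$.

\emph{Step 3.} Let $(s,z)\in\Pi$ and $M=u(s,z)\geq M_0$, where $M_0$ is a large constant. Put $h=\lceil C_3tM^{-1/b}\rceil$. By Step 2, we can choose $C_3$, independently of $M_0$, so that
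\[
h_0\leq h\leq2C_3tM^{-1/b},\qquad C_1(t/h)^b<M/2.
\]
For large $M_0$ we also have $h\leq t/2$. By (\ref{Eq:weak}), the set $\{u<M/2\}$ fills at least half of $Q(s,z,h)$.

Let $K=\sqrt{2/c_0}$. By Corollary \ref{Cor:couple}(b) and Doob's inequality, the chain started at $(s,z)$ hits this set before leaving $B_z(K\sqrt h)$ with probability at least $c_0/2$. Let $M'$ be the supremum of $u$ on $\{s,\ldots,s+h\}\times B_z(K\sqrt h+1)$. Optional stopping gives
\[
M\leq\frac{c_0}{4}M+\Big(1-\frac{c_0}{2}\Big)M',
\]
so $M'>(1+c_0/4)M$. Hence $u>(1+c_0/4)M$ at some point that is later by at most $CtM^{-1/b}$ and at distance at most $C\sqrt tM^{-1/(2b)}$.

If $u(t,0)\geq M_0$, iterate this step from $(t,0)$. The displacements are bounded by geometric series, so for large $M_0$ all the points stay in $\Pi$. The values of $u$ tend to infinity, contradicting Step 2. So $u(t,0)<M_0$.
\end{proof}

\begin{lem}\label{Lem:L2}
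Let $d\geq3$, and let $X$ be an admissible chain whose step density is independent of position or periodic in time. Then $\|\rho_t\|_{L^2}^2\leq Ct^{-1-c}$ for integers $t\geq1$, where $C$ may depend on the period.
\end{lem}

\begin{proof}
In the first case the increments are independent. By (\ref{Cond}), their characteristic functions at frequency $k$ have modulus at most $1-c\min\{1,\|k\|^2\}$. Plancherel's theorem gives $\|\rho_t\|_{L^2}^2\leq Ct^{-d/2}$.

In the second case we may assume that $t$ is large, since $\|\rho_t\|_{L^2}\leq\|\phi\|_{L^2}$. Let $h\in[t_0,t]$ be a multiple of the period, and let $O$ be a Borel set. Apply Lemma \ref{Lem:harnack}, with $h$ in place of $t$, to $u(s,z)=\PP\{X_{t+h}\in O\mid X_s=z\}$. By periodicity,
\[
\PP\{X_t\in O\}=u(h,X_0)\leq Cu(0,X_0)=C\,\PP\{X_{t+h}\in O\}.
\]
Hence $\rho_t\leq C\rho_{t+h}$. Averaging over $h$ and using (\ref{Eq:compare}), we get
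\begin{equation}\label{Eq:average}
\rho_t\leq Ct^{-1}\Phi,\qquad \Phi=\int_0^{3t}\rho_s\,ds.
\end{equation}
The function $\Phi$ is the occupation density of the diffusion $Z$ of Lemma \ref{Lem:smooth}. Let $d'=d/(d-1)$. Lemma \ref{Lem:krylov}(ii), Brownian scaling and duality give $\|\Phi\|_{L^{d'}}\leq C\sqrt t$.

To bound $\Phi$ at a point $z_0$, let $\gamma=\lambda^2/2$ and $\psi(z)=(1+\|z-z_0\|^2)^{(1-\gamma)/2}$. Write $a_{\max}$ for the largest eigenvalue of $a$. Then
\[
\sum_{k,l}a^{kl}\partial_k\partial_l\psi
\geq(1-\gamma)\frac{\operatorname{tr}a-(1+\gamma)a_{\max}}{(1+\|z-z_0\|^2)^{(1+\gamma)/2}}
\geq c\one_{B_{z_0}(1)},
\]
because the numerator is at least $\lambda-\gamma/\lambda=\lambda/2$. By (\ref{Eq:compare}) and It\^o's formula,
\[
\Phi(z_0)\leq C\int_{B_{z_0}(1)}\Phi\leq C\,\E[\psi(Z_{3t})-\psi(Z_0)]\leq C\,\E\|Z_{3t}-Z_0\|^{1-\gamma}\leq Ct^{(1-\gamma)/2}.
\]
Since $d\geq3$, we have $d'<2$, and
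\[
\|\Phi\|_{L^2}^2\leq\|\Phi\|_{L^\infty}^{2-d'}\|\Phi\|_{L^{d'}}^{d'}\leq Ct^{1-\gamma(2-d')/2}.
\]
Together with (\ref{Eq:average}), this proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem \ref{Thm:fail}]
Until their first contact, the two camps follow independent cluster chains $X$ and $Y$. Both chains satisfy the hypothesis of Lemma \ref{Lem:L2}. With $\rho^X$ and $\rho^Y$ denoting their smoothed densities,
\[
\PP\{\|X_t-Y_t\|\leq4\}\leq C\,\E(\phi*\phi)(X_t-Y_t)=C\int\rho_t^X\rho_t^Y\leq Ct^{-1-c}
\]
by the Cauchy-Schwarz inequality. The event $T<\infty$ requires a contact, and no contact occurs before time $(R-4)/2$. Summing over $t\geq(R-4)/2$ completes the proof.
\end{proof}

\subsection{Case of higher dimensions: noise that synchronizes}

By Theorem \ref{Thm:fail}, a local noise that always synchronizes in dimension $d\geq3$ must depend on the opinion and must be aperiodic in time. We now construct one.

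Let $\mathcal{R}$ be the set of nonnegative integers whose digits in base $9$ are all $0$ or $1$. The \emph{level} of a positive $r\in\mathcal{R}$ is the largest $j$ such that $9^j$ divides $r$. Let $j(t)$ be the level of the smallest element of $\mathcal{R}$ greater than $t$. Given $\theta>0$ and $\eta\in(0,1)$, put $H_j=\theta3^j$. Given $\F_t$, draw the coordinates $\xi_i^k(t+1)$, $i\in\V$, $1\leq k\leq d$, independently and uniformly from
\begin{equation}\label{Rule}
\begin{cases}
[-\eta\delta/\sqrt d,\ \eta\delta/\sqrt d\,]&\text{if }|y_i^k(t)|\leq H_{j(t)},\\[2pt]
[-\delta/\sqrt d,\ \delta/\sqrt d\,]&\text{if }|y_i^k(t)|>H_{j(t)}.
\end{cases}
\end{equation}
This is a symmetric local noise. All agents use the same rule, and each needs only the time and its own local average.

\begin{thm}\label{Thm:control}
Let $d\geq1$ and $n\geq2$.

(a) For every $\delta\in(0,\epsilon/2]$ and $\beta\in(0,1/2)$, there are $\theta$ and $\eta$, depending only on $n,d,\epsilon,\delta,\beta$, with the following property. Under the noise (\ref{Rule}), for every initial state there is $C$ such that
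\[
\PP\{T>t\}\leq Ct^{-1/2+\beta},\qquad t\geq1.
\]
In particular, $\PP\{T<\infty\}=1$.

(b) For every local noise and every two-camp state, there is $c>0$ such that $\PP\{T>t\}\geq ct^{-1/2}$ for all $t\geq1$.
\end{thm}

We fix the parameters for $\epsilon=2$. Choose $q\in(0,1/48]$ with $\frac13+3q\leq9^{\beta-1/2}$, and set
\[
v=\frac{\delta^2}{3dn},\qquad\theta=\frac{qv}{180nd},\qquad\eta=3^{-m},
\]
where $m$ is an integer with $(2/3)^m\leq\theta^3/2$. The noise is now determined. Let $C_0$ be the bound in Lemma \ref{Lem:merge}(b) for $L=4$. Below, ``for large $j$'' refers to a threshold that depends only on these parameters.

Consider one coordinate $Y_t=y_i^k(t)$. At contact times its step is at most $3$. At other times, by (\ref{Eq:cluster}), its step is conditionally centered and at most $1$. The conditional variance is then at most $\eta^2$ if $|Y_t|\leq H_{j(t)}$, and at least $v$ otherwise.

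Let $\psi$ be a convex $1$-Lipschitz function with Lipschitz derivative and $\psi''\leq a^{-1}\one_{[-b,b]}$. For $t\leq t'$,
\begin{equation}\label{Eq:convex}
\E[\psi(Y_{t'})\mid\F_t]\leq\psi(Y_t)+\frac{\eta^2(t'-t)+|\{s\in[t,t'):H_{j(s)}<b+1\}|}{2a}+3C_0.
\end{equation}
To see this, let $s$ be a non-contact time with $H_{j(s)}\geq b+1$. Either the variance is at most $\eta^2$, or $|Y_s|>b+1$ and $\psi$ is affine on the range of the step. So the expected increase of $\psi$ is at most $\eta^2/(2a)$. At the other non-contact times it is at most $1/(2a)$. Contact times contribute at most $3C_0$ in total.

\begin{lem}\label{Lem:home}
There is $j_0$ such that the following hold for $j\geq j_0$ and every $r\in\mathcal{R}$ divisible by $9^{j+1}$, including $r=0$.

(a) If $r\leq t\leq t'\leq r+9^j$, then $\E[\,|Y_{t'}|\mid\F_t]\leq|Y_t|+\theta H_j$.

(b) If $|Y_r|\leq54H_j$, then $\PP\{|Y_{r+9^j}|>2H_j\mid\F_r\}\leq q/(nd)$.
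\end{lem}

\begin{proof}
(a) For $l<j$, the interval $(r,r+9^j)$ contains $2^{j-1-l}$ elements of $\mathcal{R}$ of level $l$. Each of them is the next element of $\mathcal{R}$ for at most $9^l$ times $s$. So the number of $s\in[r,r+9^j)$ with $j(s)\leq j-m$ is at most
\[
\sum_{l=0}^{j-m}2^{j-1-l}9^l\leq2^m9^{j-m}.
\]
Take $a=b=H_{j-m}$. Let $\psi(z)=(z^2+a^2)/(2a)$ for $|z|\leq a$, and $\psi(z)=|z|$ otherwise. Then $|z|\leq\psi(z)\leq|z|+a/2$. For large $j$, the inequality $H_{j(s)}<b+1$ forces $j(s)\leq j-m$. By (\ref{Eq:convex}), the expected increase of $|Y|$ is at most
\[
H_j\Big(\frac{3^{-m}}2+\frac{\eta^23^m}{2\theta^2}+\frac{(2/3)^m}{2\theta^2}\Big)+3C_0\leq\frac34\theta H_j+3C_0.
\]
This is at most $\theta H_j$ for large $j$.

(b) All expectations are conditional on $\F_r$. Let $t_1=r+(9^j-1)/2$ and $t_2=r+9^j$. The last element of $\mathcal{R}$ before $t_2$ is $r+(9^j-1)/8$, so $j(s)=j$ on $[t_1,t_2)$. By (a), $\E|Y_{t_1}|\leq55H_j$.

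Let $\sigma$ be the smaller of $t_2$ and the first time $s\geq t_1$ with $|Y_s|\leq H_j$ or $|Y_s|\geq3^j$. For large $j$, a non-contact step in $[t_1,\sigma)$ cannot change the sign of $Y$. Hence
\[
\E|Y_\sigma|\leq55H_j+3C_0\leq56H_j,\qquad\PP\{|Y_\sigma|\geq3^j\}\leq56\theta.
\]
On $[t_1,\sigma)$, the expected increase of $Y^2$ is at least $v$ at non-contact times, and at least $v-7\cdot3^j$ at contact times. Also $Y_\sigma^2-Y_{t_1}^2\leq(3^j+3)|Y_\sigma|$. Thus, for large $j$,
\[
v\,\E(\sigma-t_1)\leq56H_j(3^j+3)+7C_03^j\leq60\theta9^j.
\]
It follows that $\PP\{\sigma=t_2\}\leq120\theta/v$. So outside an event of probability $176\theta/v$, we have $\sigma<t_2$ and $|Y_\sigma|\leq H_j$.

Now let $\psi$ be the even $C^1$ function with $\psi(0)=0$ whose second derivative is $1/(\theta H_j)$ for $(1-2\theta)H_j<|z|<(1-\theta)H_j$, and zero elsewhere. Then $\psi\leq\frac32\theta H_j$ on $[-H_j,H_j]$, and $\psi(z)\geq H_j$ for $|z|>2H_j$. Apply (\ref{Eq:convex}) from time $\sigma$, with $a=\theta H_j$ and $b=(1-\theta)H_j$. For large $j$ we have $b+1\leq H_j$. Since $\eta^2\leq\theta^4$, on $\{|Y_\sigma|\leq H_j\}$ we get
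\[
\E[\psi(Y_{t_2})\mid\F_\sigma]\leq\frac32\theta H_j+\frac{\eta^2H_j}{2\theta^3}+3C_0\leq3\theta H_j.
\]
By Markov's inequality, $\PP\{|Y_{t_2}|>2H_j\}\leq176\theta/v+3\theta\leq q/(nd)$.
\end{proof}

Call an element $r\in\mathcal{R}$ of level $j$ \emph{good} if $|y_i^k(r)|\leq2H_j$ for all $i$ and $k$. The next lemma shows that a good time produces many good times of lower levels, as in a supercritical branching process.

\begin{lem}\label{Lem:tree}
There is $j_1\geq j_0$ such that, if $r$ has level $j\geq j_1$ and is good, then
\[
\PP\{S\geq r+9^j\mid\F_r\}\leq5q.
\]
\end{lem}

\begin{proof}
Call $t$ a \emph{gathering time} if $|y_i^k(t)|\leq2H_{j_0+2}$ for all $i$ and $k$. For $j\geq j_0$, put $K_j=2^{\lfloor(j-j_0)/3\rfloor}$. We show by induction that, if $r$ is good of level $j$, then
\begin{equation}\label{Eq:tree}
\PP\{[r,r+9^j)\text{ contains fewer than }K_j\text{ gathering times}\mid\F_r\}\leq4q.
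\end{equation}
For $j\leq j_0+2$, we have $K_j=1$ and $r$ is itself a gathering time.

For $j\geq j_0+3$, consider the three children $r+9^l$, $l=j-3,j-2,j-1$. They lie in $\mathcal{R}$ and have levels $l$. Since $2H_j\leq54H_l$, Lemma \ref{Lem:home}(b) and a union bound over the $nd$ coordinates show that each child is good with conditional probability at least $1-q$.

The children's intervals $[r+9^l,r+2\cdot9^l)$ are disjoint and lie in $[r,r+9^j)$. Say that a child fails if it is good but its interval contains fewer than $K_l$ gathering times. Since $K_l\geq K_j/2$, the event in (\ref{Eq:tree}) requires that some child is not good or that two children fail. Whether an earlier child fails is known when a later child starts. By induction, any two given children therefore both fail with probability at most $(4q)^2$. The total probability is at most $3q+3(4q)^2\leq4q$, which proves (\ref{Eq:tree}).

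Every gathering time before $S$ is an $L$-contact time, where $L=4+4\sqrt d\,H_{j_0+2}$. By (\ref{Eq:tree}), Lemma \ref{Lem:merge}(b) and Markov's inequality,
\[
\PP\{S\geq r+9^j\mid\F_r\}\leq4q+C_L/K_j.
\]
This is at most $5q$ for large $j$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{Thm:control}]
(a) For $j\geq j_1$, let $V_j=H_j^{-1}\sum_{i,k}|y_i^k(9^j)|$. Lemma \ref{Lem:home}(a), with $r=0$ and $j+1$ in place of $j$, gives
\[
\E[V_{j+1}\mid\F_{9^j}]\leq V_j/3+nd\theta\leq V_j/3+q.
\]
If $V_j\leq2$, then $9^j$ is good. So by Lemma \ref{Lem:tree}, whatever the value of $V_j$,
\[
\PP\{S>9^{j+1}\mid\F_{9^j}\}\leq5q+V_j/2.
\]
Put $M_j=(V_j+6q)\one\{S>9^j\}$. The two bounds give
\[
\E[M_{j+1}\mid\F_{9^j}]\leq\Big[\Big(\frac13+3q\Big)V_j+q+30q^2\Big]\one\{S>9^j\}\leq\Big(\frac13+3q\Big)M_j.
\]
By (\ref{Eq:ST}), $M_{j_1}$ is bounded in terms of the initial state. Therefore
\[
\PP\{S>9^j\}\leq\frac{\E M_j}{6q}\leq C\,9^{(\beta-1/2)j},
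\]
and (a) follows from $T\leq S+1$.

(b) Let $X$ and $X'$ be the cluster chains of the two camps, and let $\mathbf e=(X_0-X_0')/R$. Let $M_t$ be the martingale $\langle X_t-X_t',\mathbf e\rangle-2$, stopped at the first time $\tau$ at which it is at most $2$. No contact occurs before $\tau$, so $T\geq\tau$. We have $M_0=R-2>2$. The steps of $M$ are at most $2$, so $M\geq0$ and
\[
\E(M_{t+1}^3-M_t^3)\leq12\,\E M_t+8=12M_0+8.
\]
Thus $\E M_t^3\leq Ct$ for $t\geq1$. By H\"older's inequality,
\[
M_0-2\leq\E[M_t;\tau>t]\leq(Ct)^{1/3}\,\PP\{\tau>t\}^{2/3}.
\]
This gives $\PP\{T>t\}\geq ct^{-1/2}$.
\end{proof}

\section{Discussion and Conclusions}\label{Sec:conclusions}

Within the class of local noises, recurrence of the cluster chains is neither necessary nor sufficient for quasi-synchronization. The critical dimension two found in \cite{Su2025} holds nevertheless for every time-independent or periodic law in the class, and for every law that ignores the opinion. Its two sides behave differently when the law may depend freely on both opinion and time. In the plane, no local noise can prevent synchronization. In higher dimensions, a suitable one guarantees it, with no boundary, no drift and no exchange of information between distant agents. Such noise cannot replace a boundary in every respect: by Theorem \ref{Thm:control}(b), the mean time from a two-camp state is always infinite.

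Three questions remain open. The exponent in Theorem \ref{Thm:low} is not optimized, and we do not know whether $\PP\{T>t\}=O(1/\log t)$ for every planar local noise. The proof of Theorem \ref{Thm:meet} uses the Markov property and the lower density bound, so it does not cover noise with memory or singular laws. Finally, the ratio $1/\eta$ of the two amplitudes in (\ref{Rule}) is large and depends on $n$. It would be useful to know the smallest ratio that allows synchronization in a given dimension.

\end{document}
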